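# When does a statistical inverse problem have a degree of ill-posedness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If smoothness is measured in the scale generated by the operator, then one function, the degree of ill-posedness, governs the best possible accuracy for every smoothness class. We determine how much of this survives when the scale is prescribed independently of the operator. For compact injective operators, under bounded deterministic or Gaussian white noise, we give a necessary and sufficient condition for such a function to exist. In classical Hilbert scales, for injective operators with $\|Ax\|\le C\|x\|_{-a}$ and with power-type rates, we describe exactly which pairs of deterministic and statistical exponents occur as functions of the smoothness. For weighted smoothing operators of order $a$ on the circle, the degree is constant for smoothness above $1/2-a$. If $a<1/2$, this threshold cannot be lowered.

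## 1. Introduction

Let $A\colon X\to Y$ be a bounded injective operator between real separable Hilbert spaces. We want to recover $x$ from

$$y_\delta=Ax+\delta\xi,\tag{1.1}$$

where either $\|\xi\|\le1$ or $\xi$ is Gaussian white noise. The best possible accuracy on a class $F$ is, respectively,

$$e^{det}(F,\delta)=\inf_{\hat x}\sup_{x\in F}\sup_{\|\xi\|\le1}\|x-\hat x(y_\delta)\|,\qquad e^{stat}(F,\delta)=\inf_{\hat x}\sup_{x\in F}\big(\mathbf E\|x-\hat x(y_\delta)\|^2\big)^{1/2}.$$

The symbol $\bullet$ stands for either noise model.

Smoothness refers to a fixed orthonormal basis $u_1,u_2,\dots$ of $X$. An *index* is a positive non-increasing null sequence $\varphi=(\varphi_j)$. It defines the class

$$F_\varphi=\{\Phi v:\ \|v\|\le1\},\qquad \Phi u_j=\varphi_ju_j.$$

The classical scale is given by $\Lambda u_j=ju_j$ and $\|x\|_\mu=\|\Lambda^\mu x\|$, with unit balls $F_\mu$.

Mathé [8] treats the case where $A$ is compact and the $u_j$ are eigenvectors of $A^*A$, with eigenvalues $s_1\ge s_2\ge\dots$. He defines a degree of ill-posedness by optimizing over the norms in which $A^{-1}\xi$ has size at most one. Written as a sequence, it equals $\alpha_n=s_n^{-1/2}$ for bounded noise and $\alpha_n=(\sum_{j\le n}1/s_j)^{1/2}$ for white noise. Under regularity assumptions he shows that $\alpha$ and $\varphi$ determine the accuracy. In the form given by Ding and Mathé [3], no such assumptions are needed:

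$$e^\bullet(F_\varphi,\delta)\asymp r_\alpha(\varphi,\delta):=\inf_{n\ge0}\,(\varphi_{n+1}+\delta\alpha_n),\qquad\alpha_0:=0.\tag{1.2}$$

The point of (1.2) is that $\alpha$ does not depend on $\varphi$. We examine how far this extends when the basis is not adapted to $A$.

**Previous approaches.** The usual substitute for an adapted basis is a two-sided link condition, such as $\|Ax\|\asymp\|x\|_{-a}$. The error on $F_\mu$ then has order $\delta^{\mu/(\mu+d)}$, with $d=a$ for bounded noise [12] and $d=a+1/2$ for white noise [7, 9, 13]. Chen and Reiss [2] use one half of a link condition for lower bounds and the other half for upper bounds.

A second approach measures ill-posedness on finite-dimensional subspaces, as in Natterer's analysis of projection methods [11] and in the sieve measure of Blundell, Chen and Kristensen [1]. Error bounds then rest on an additional stability assumption. For one fixed ellipsoid, linear methods are known to be optimal up to constants without any link [6, 10, 14]; see also [5]. To our knowledge, these works do not decide the following questions.

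– For which operators does some sequence $\alpha$ satisfy (1.2) for every $\varphi$?

– If there is none, how can the degree depend on the smoothness?

Section 2 answers the first question for compact operators. Section 3 contains the main result, which answers the second at the level of exponents. Suppose that only one half of the link condition holds,

$$\|Ax\|\le C\|x\|_{-a},\qquad x\in X,\tag{1.3}$$

for some $a\ge0$. For $a=0$ this is no restriction. Write the optimal exponents on $F_\mu$ as $\mu/(\mu+d_\bullet(\mu))$, and suppose that the $d_\bullet$ are finite. We prove that, for $\mu<\nu$,

$$d_\bullet(\nu)\le d_\bullet(\mu)\le d_\bullet(\nu)\Big(1+\frac{d_{det}(\mu)-a}{\mu+a}\Big(1-\frac\mu\nu\Big)\Big).$$

Together with $\max\{d_{det},a+\frac12\}\le d_{stat}\le d_{det}+\frac12$, these are the only restrictions. For $a>0$, every admissible pair of functions is realized by an operator with singular numbers of order $j^{-a}$.

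Section 4 gives examples, including weighted smoothing operators on the circle.

## 2. The degree of ill-posedness in a prescribed scale

For real $t\ge1$, let $P_t$ be the orthogonal projection onto $X_t=\operatorname{span}\{u_j:j\le t\}$, and let $Q_t=I-P_t$. The noise amplification of an operator $L$ is

$$|L|_{det}=\|L\|,\qquad |L|_{stat}=\|L\|_{HS},$$

the latter being the Hilbert–Schmidt norm.

### 2.1. Linear methods and moduli of continuity

Put

$$\ell^\bullet=\inf_{L\colon Y\to X}\big(\|(I-LA)\Phi\|+\delta|L|_\bullet\big),\qquad \omega^\bullet=\sup\big\{\|S\|_{HS}:\ \|\Phi^{-1}S\|_{HS}\le1,\ \|AS\|\le\delta\big\}.$$

The supremum is over linear maps $S\colon\mathbb R^k\to\Phi(X)$, with $k=1$ for bounded noise and with arbitrary $k$ for white noise. Thus $\omega^{det}$ is the usual modulus of continuity.

The next lemma is a version of the known results on linear methods [6, 10, 14]. We include a proof, based on the following case of the van Trees inequality [4].

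**Fact 1.** *Let $y=B\theta+\delta\xi$, with white noise $\xi$ and $\|B\colon\mathbb R^k\to Y\|\le\delta$. Let $\theta$ be independent of $\xi$ and have independent components with density $\cos^2(\pi\theta_i/2)$ on $[-1,1]$. Then every statistic $T$ and every $c\in\mathbb R^k$ satisfy $\mathbf E(T-\langle c,\theta\rangle)^2\ge|c|^2/(1+\pi^2)$.*

**Lemma 1.** *For every index $\varphi$ and every $\delta>0$,*

$$\omega^\bullet/4\le e^\bullet(F_\varphi,\delta)\le\ell^\bullet\le2\omega^\bullet.$$

*Proof.* The middle inequality follows by using the estimator $Ly_\delta$.

If $x\in F_\varphi$ and $\|Ax\|\le\delta$, then both $\pm x$ are compatible with the data $0$. Hence $e^{det}\ge\omega^{det}$.

For white noise take an admissible $S$. After a rotation of $\mathbb R^k$, the columns of $\Phi^{-1}S$ are orthogonal, so that $S[-1,1]^k\subset F_\varphi$. Apply Fact 1 with $B=AS$, $c=S^*u_j$ and $T=\langle\hat x,u_j\rangle$, and sum over $j$. This gives $(e^{stat})^2\ge\|S\|_{HS}^2/(1+\pi^2)$.

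For the last inequality, associate with an operator $S_0$ the operators

$$B=AS_0,\qquad D=(B^*B+\delta^2)^{-1/2},\qquad L=S_0D^2B^*,\qquad S=\delta S_0D.$$

Then $\|\delta D\|\le1$, $\|BD\|\le1$, $\|AS\|\le\delta$ and $(I-LA)S_0=\delta^2S_0D^2$.

For bounded noise take $S_0=\Phi$. Both $\|(I-LA)\Phi\|$ and $\delta\|L\|$ are at most $\|S\|$, and $\|S\|\le\omega^{det}$.

For white noise fix $N$ and consider

$$g(L,\Omega)=\|(I-LA)\Phi\Omega^{1/2}\|_{HS}^2+\delta^2\|L\|_{HS}^2.$$

Here $\Omega\ge0$ acts on $X_N$ and has trace at most one, while $L\colon A(X_N)\to X_N$ is extended by zero. For fixed $\Omega$, the choice $S_0=\Phi\Omega^{1/2}$ gives

$$g(L,\Omega)=\delta^2\operatorname{tr}\big(S_0D^2(\delta^2+B^*B)D^2S_0^*\big)=\|S\|_{HS}^2\le(\omega^{stat})^2.$$

The function $g$ is convex and coercive in $L$, and affine in $\Omega$. By the minimax theorem there is an $L$ with

$$\|(I-LA)\Phi P_N\|^2+\delta^2\|L\|_{HS}^2\le(\omega^{stat})^2.$$

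Thus $\ell^{stat}\le\sqrt2\,\omega^{stat}+(1+\|A\|\omega^{stat}/\delta)\varphi_{N+1}$. Let $N\to\infty$. $\square$

We record one consequence. Suppose that $x_1,\dots,x_N$ have orthogonal images under $A$, and that $\|x_k\|\ge1$, $\|\Phi^{-1}x_k\|\le b$ and $\|Ax_k\|\le\eta_k$. Then

$$4e^\bullet(F_\varphi,\delta)\ge\min\{1/b,\ \delta\rho_\bullet\},\qquad \rho_{det}=\max_k\eta_k^{-1},\quad\rho_{stat}=\Big(\sum_k\eta_k^{-2}\Big)^{1/2}.\tag{2.1}$$

Indeed, take as columns of $S$ the vectors $\min\{\delta,1/(b\rho_\bullet)\}\,x_k/\eta_k$. For bounded noise keep only one with the smallest $\eta_k$.

An approximate inverse can be made exact on $X_t$ at little cost.

**Lemma 2.** *If $\|(I-LA)P_t\|\le1/2$, then there is $L'\colon Y\to X_t$ such that $L'AP_t=P_t$, $|L'|_\bullet\le2|L|_\bullet$, $\|L'A\|\le2\|LA\|$, and*

$$\|(I-L'A)x\|\le\|Q_tx\|+2\|(I-LA)Q_tx\|,\qquad x\in X.$$

*Proof.* The operator $G=P_tLAP_t$ is invertible on $X_t$, with $\|G^{-1}\|\le2$. Put $L'=G^{-1}P_tL$. Then $I-L'A=Q_t+G^{-1}P_t(I-LA)Q_t$. $\square$

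### 2.2. Existence of a degree

**Definition 1.** A positive non-decreasing sequence $\alpha$ is a *degree of ill-posedness* for the noise model $\bullet$ if (1.2) holds as $\delta\to0$ for each index $\varphi$. The constants may depend on $\varphi$.

There are two natural candidates:

$$\sigma_n^\bullet=|(AP_n)^\dagger|_\bullet,\qquad\bar\alpha_n^\bullet=\inf\{|L|_\bullet:\ LA=P_n\}\in(0,\infty].$$

If $\lambda_{n,1},\dots,\lambda_{n,n}$ are the eigenvalues of $P_nA^*A$ on $X_n$, then

$$\sigma_n^{det}=\max_k\lambda_{n,k}^{-1/2},\qquad\sigma_n^{stat}=\Big(\sum_k1/\lambda_{n,k}\Big)^{1/2}.$$

The first of these is the sieve measure of [1].

The sequence $\bar\alpha_n^\bullet=|P_nA^{-1}|_\bullet$ is what the definitions of [8] give in a prescribed scale. Indeed, a diagonal operator $\Psi$ with non-increasing entries $\psi_j\ge0$ satisfies $|\Psi A^{-1}|_\bullet\ge\psi_n\bar\alpha_n^\bullet$, with equality for multiples of $P_n$.

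Every $L$ with $LAP_n=P_n$ agrees with $(AP_n)^\dagger$ on $A(X_n)$, and therefore $|L|_\bullet\ge\sigma_n^\bullet$. In particular, $\sigma^\bullet$ is non-decreasing and $\sigma^\bullet\le\bar\alpha^\bullet$.

**Theorem 1.** *Let $A$ be compact and injective. A degree of ill-posedness for the model $\bullet$ exists if and only if there are $C<\infty$ and $L_n\colon Y\to X_n$ with*

$$L_nAP_n=P_n,\qquad\|L_nA\|\le C,\qquad|L_n|_\bullet\le C\sigma_n^\bullet,\qquad n=1,2,\dots\tag{2.2}$$

*In this case every degree is equivalent to $\sigma^\bullet$, and (1.2) holds with constants independent of $\varphi$ and $\delta$. In particular, $\bar\alpha^\bullet$ is a degree if and only if $\sup_n\bar\alpha_n^\bullet/\sigma_n^\bullet<\infty$.*

Sufficiency of (2.2) is the classical argument for projection methods [11]. The new part is necessity.

*Proof.* We drop the symbol $\bullet$.

If $\|(I-LA)\Phi\|\le\varphi_n/2$, then Lemma 2 gives $|L|\ge\sigma_n/2$. Hence $\ell\ge\frac12\min\{\varphi_n,\delta\sigma_n\}$ for all $n$. Apply this to the first $n$ with $\delta\sigma_n\ge\varphi_n$, and to $n-1$ if $n>1$. We obtain

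$$r_\sigma(\varphi,\delta)\le\varphi_n+\delta\sigma_{n-1}\le4\ell\le32\,e(F_\varphi,\delta).$$

Under (2.2) we have $\|(I-L_nA)\Phi\|\le(1+C)\varphi_{n+1}$, so that $e\le(1+C)r_\sigma$. Thus $\sigma$ is a degree, with uniform constants.

Conversely, let $\alpha$ be a degree, and put

$$K_n=\frac{\alpha_n}{\sigma_n}+\inf\Big\{\|LA\|+\frac{|L|}{\alpha_n}:\ L\colon Y\to X_n,\ LAP_n=P_n\Big\}<\infty.$$

Boundedness of $(K_n)$ implies both (2.2) and $\alpha\asymp\sigma$. So suppose that $K_{n_k}\to\infty$. Since $A$ is compact, we may pass to a subsequence with

$$\alpha_{n_k}\|AQ_{n_{k+1}}\|\le1.\tag{2.3}$$

Define an index by $\varphi_j=b_k$ for $n_{k-1}<j\le n_k$, where $n_0=0$, $b_1=1$ and

$$b_{k+1}=\frac{b_k}{k(1+\sigma_{n_k}\|A\|)}.$$

We test (1.2) for this $\varphi$ along two null sequences of noise levels.

At $\delta=b_k/\alpha_{n_k}$ we have $r_\alpha\ge b_k$. The method $(AP_{n_k})^\dagger$ has error at most $b_k(1/k+\sigma_{n_k}/\alpha_{n_k})$. Hence $\alpha_{n_k}/\sigma_{n_k}$ is bounded.

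At $\delta=b_{k+1}/\alpha_{n_k}$ we have $r_\alpha\le2b_{k+1}$. For large $k$, Lemma 1 provides an $L$ with

$$\|(I-LA)\Phi\|\le Cb_{k+1},\qquad|L|\le C\alpha_{n_k},$$

where $C$ does not depend on $k$. Together with (2.3), this yields

$$\|(I-LA)P_{n_k}\|\le C/k,\qquad\|(I-LA)P_{n_{k+1}}\|\le C,\qquad\|LAQ_{n_{k+1}}\|\le C.$$

So $\|LA\|\le1+2C$, and Lemma 2 applies for $k\ge2C$. It shows that $K_{n_k}$ is bounded, a contradiction.

For the last assertion, use $\alpha\asymp\sigma$ in one direction and $L_n=P_nA^{-1}$ in the other. $\square$

## 3. Dependence on smoothness

We turn to the classical scale.

**Definition 2.** The *degree at smoothness $\mu>0$* is

$$d_\bullet(\mu)=\inf\big\{d>0:\ e^\bullet(F_\mu,\delta)=O(\delta^{\mu/(\mu+d)})\text{ as }\delta\to0\big\}.$$

Suppose that a sequence $\alpha$, bounded away from zero, satisfies

$$c\min\{n^{-\mu},\delta\alpha_n\}\le e^\bullet(F_\mu,\delta)\le C(n^{-\mu}+\delta\alpha_n)\tag{3.1}$$

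for small $\delta$ and all $n=2^k$. Then $d_\bullet(\mu)=\limsup\log\alpha_n/\log n$ along these $n$. For the lower bound one inserts $\delta=n^{-\mu}/\alpha_n$. In particular, $d_\bullet$ is constant whenever a degree in the sense of Definition 1 exists.

If $d>d_\bullet(\mu)$, then Lemma 1, applied at $\delta=ct^{-\mu-d}$ with small $c$, provides operators with

$$\|(I-L_tA)\Lambda^{-\mu}\|\le\tfrac12t^{-\mu},\qquad|L_t|_\bullet\le Ct^d,\qquad t\ge1.\tag{3.2}$$

Conversely, (3.2) implies $d_\bullet(\mu)\le d$, even if both bounds carry extra constants or powers of $\log 2t$.

### 3.1. Restrictions: Transfer of regularization methods

For $p\ge a$ put

$$\gamma(\mu,p;\nu)=1+\frac{p-a}{\mu+a}\Big(1-\frac\mu\nu\Big)\quad\text{if }\mu<\nu,\qquad\gamma(\mu,p;\nu)=1\quad\text{if }\mu\ge\nu.$$

**Proposition 1.** *Assume (1.3), and let $d_{det}$ be finite. Then*

$$\max\{d_{det},\,a+\tfrac12\}\le d_{stat}\le d_{det}+\tfrac12,\tag{3.3}$$

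*and, for $0<\mu<\nu$ and both noise models,*

$$d_\bullet(\nu)\le d_\bullet(\mu)\le\gamma\big(\mu,d_{det}(\mu);\nu\big)\,d_\bullet(\nu).\tag{3.4}$$

*Proof.* Since $\omega^{det}\le\omega^{stat}$, we have $d_{det}\le d_{stat}$.

Apply Lemma 1 to the single column $n^{-\mu}u_n$, and to the columns $(2n)^{-\mu}n^{-1/2}u_j$ with $n<j\le2n$. By (1.3) this gives the familiar bounds, cf. [2],

$$e^{det}(F_\mu,\delta)\ge c\,\delta^{\mu/(\mu+a)},\qquad e^{stat}(F_\mu,\delta)\ge c\,\delta^{\mu/(\mu+a+1/2)}\tag{3.5}$$

for small $\delta$.

Next take $L_t$ from (3.2). Lemma 2 applies, and for every $\nu\ge\mu$ it yields

$$\|(I-L_t'A)x\|\le\|Q_tx\|+t^{-\mu}\|Q_tx\|_\mu\le2t^{-\nu}\|x\|_\nu.$$

This proves the first inequality in (3.4). As $L_t'$ has rank at most $t$, we also have $\|L_t'\|_{HS}\le\sqrt t\,\|L_t'\|$. This completes (3.3).

For the second inequality in (3.4), fix $p>d_{det}(\mu)$ and $d>d_\bullet(\nu)$. Write $\gamma=\gamma(\mu,p;\nu)$. For $t\ge1$ put

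$$m=t^{(\mu+p)/(\mu+a)}\ge t,\qquad\text{so that}\qquad t^{\gamma\nu}=t^\mu m^{\nu-\mu}.$$

By (3.2) there are operators $L$ and $M$ with

$$\|(I-LA)\Lambda^{-\mu}\|\le t^{-\mu},\qquad\|L\|\le Ct^p,$$

$$\|(I-MA)\Lambda^{-\nu}\|\le t^{-\gamma\nu},\qquad|M|_\bullet\le Ct^{\gamma d}.$$

The method $M$ is designed for smooth solutions, and it may amplify the tail of a rough one. We replace it by $L$ in the directions where this can happen. Let $\Pi$ be the spectral projection of $MM^*$ for $(t^{2p},\infty)$. Then

$$\|(I-\Pi)M\|\le t^p,\qquad t^p|\Pi|_\bullet\le|M|_\bullet.$$

The combined method $\tilde M=\Pi L+(I-\Pi)M$ therefore satisfies

$$|\tilde M|_\bullet\le|\Pi|_\bullet\|L\|+|M|_\bullet\le C't^{\gamma d}.$$

Moreover, $I-\tilde MA=\Pi(I-LA)+(I-\Pi)(I-MA)$. Split the second term with $P_m+Q_m=I$, and use (1.3):

$$\begin{aligned}\|(I-\tilde MA)\Lambda^{-\mu}\|&\le t^{-\mu}+\|(I-MA)P_m\Lambda^{-\mu}\|+\|Q_m\Lambda^{-\mu}\|+t^p\|AQ_m\Lambda^{-\mu}\|\\&\le t^{-\mu}+t^{-\gamma\nu}m^{\nu-\mu}+m^{-\mu}+Ct^pm^{-\mu-a}\le C't^{-\mu}.\end{aligned}$$

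Thus $d_\bullet(\mu)\le\gamma d$. Let $p\downarrow d_{det}(\mu)$ and $d\downarrow d_\bullet(\nu)$. $\square$

### 3.2. Construction: Lacunary series

We now build operators whose poorly determined directions are lacunary series of Weierstrass type. Each series has a limited smoothness $\mu_i$. A smoother solution cannot follow it to high frequencies, and this makes its coefficient easier to recover.

**Proposition 2.** *Let $a\ge0$. Let $(\mu_i,p_i,q_i)$, $i=1,2,\dots$, be finitely or countably many triples with*

$$0<\mu_i\le\infty,\qquad a\le p_i\le q_i\le p_i+\tfrac12<\infty.$$

*Put $\gamma_i=\gamma(\mu_i,p_i;\nu)$, and assume that*

$$D_{det}(\nu)=\max\Big\{a,\ \sup_i\frac{p_i}{\gamma_i}\Big\},\qquad D_{stat}(\nu)=\max\Big\{a+\frac12,\ \sup_i\frac{q_i}{\gamma_i}\Big\}$$

*are finite for all $\nu>0$. Then there is an injective $A\colon X\to X$ with $\|Ax\|\le\|x\|_{-a}$ such that, for every $\nu>0$ and both noise models,*

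$$e^\bullet(F_\nu,\delta)=\delta^{\nu/(\nu+D_\bullet(\nu))+o(1)}\qquad\text{as }\delta\to0.$$

*If $a>0$, then $A$ is compact and its $j$-th singular number lies in $[(4j)^{-a},j^{-a}]$.*

*Proof.* **The operator.** Put $\beta_i=2(q_i-p_i)\in[0,1]$ and

$$K_i=2^{\mu_i+a}(1-4^{-\mu_i})^{-1/2},$$

with $K_i=1$ if $\mu_i=\infty$. Fix integers $l_i\ge\max\{i+3,K_i\}$.

Choose disjoint sets $\mathcal N_i$ of integers congruent to $1$ modulo $4$ as follows. The set $\mathcal N_i\cap[2^l,2^{l+1})$ is empty for $l<l_i$, and it has $\lceil2^{\beta_il-i-3}\rceil$ elements for $l\ge l_i$. This is possible, since at most $\sum_i2^{l-i-3}\le2^{l-3}$ of the $2^{l-2}$ available integers are needed.

The space $X$ is the orthogonal sum of the spaces $H_n=\overline{\operatorname{span}}\{u_{2^kn}:k\ge0\}$ over odd $n$. For $n\in\mathcal N_i$ define

$$x_n=\sum_{k\ge0}2^{-k\mu_i}u_{2^kn},\qquad z_n=n^a\Lambda^{-a}x_n=\sum_{k\ge0}2^{-k(\mu_i+a)}u_{2^kn}.$$

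For $\mu_i=\infty$ this means $x_n=z_n=u_n$. Let $Tz_n=n^{a-p_i}z_n$, and let $T$ be the identity on the orthogonal complement of all $z_n$. Set

$$A=T\Lambda^{-a}.$$

The operator $T$ is an injective contraction. Each $H_n$ is invariant under $A$, and $Ax_n=n^{-p_i}z_n$. On the $j$-dimensional span of $u_3,u_7,\dots,u_{4j-1}$ we have $A=\Lambda^{-a}$. The bounds on the singular numbers follow.

**Lower bound.** Fix $i$ and $\nu$. In this step, constants may depend on both. For $n\in\mathcal N_i$, let $x_n'$ be the partial sum of $x_n$ over those $k$ with $2^{k(\mu_i+a)}\le n^{p_i-a}$. For $\mu_i=\infty$ let $x_n'=u_n$. Summing geometric series gives

$$\|x_n'\|\ge1,\qquad\|x_n'\|_\nu\le Cn^{\nu\gamma_i}\sqrt{\log n},\qquad\|Ax_n'\|\le\|Ax_n\|+\|x_n-x_n'\|_{-a}\le Cn^{-p_i}.$$

The images lie in different spaces $H_n$. For $s=2^l$ large, there are at least $cs^{\beta_i}$ indices $n\in\mathcal N_i\cap[s,2s)$. Hence (2.1) yields

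$$e^{stat}(F_\nu,\delta)\ge c\min\big\{s^{-\nu\gamma_i}/\sqrt{\log s},\ \delta s^{q_i}\big\},$$

and the same bound for $e^{det}$ with $p_i$ in place of $q_i$. Choose $s\asymp\delta^{-1/(\nu\gamma_i+q_i)}$, respectively $s\asymp\delta^{-1/(\nu\gamma_i+p_i)}$. Since $i$ is arbitrary, these bounds and (3.5) prove the lower estimate.

**Upper bound.** Fix $\nu$ and $t\ge2$. By the definition of $T$,

$$Ax=\Lambda^{-a}x-\sum_nn^{-a}b_n(x)z_n,\qquad b_n(x)=n^a(1-n^{a-p_i})\frac{\langle\Lambda^{-a}x,z_n\rangle}{\|z_n\|^2}.\tag{3.6}$$

Here and below, $n$ runs through $\bigcup_i\mathcal N_i$, and $i$ is determined by $n\in\mathcal N_i$. We use the method

$$L_ty=P_t\Lambda^ay+\sum_{n\le t}\lambda_n(y)P_tx_n,$$

where the linear functional $\lambda_n$ depends only on the component of $y$ in $H_n$. From (3.6),

$$x-L_tAx=Q_tx+\sum_{n\le t}\big(b_n(x)-\lambda_n(Ax)\big)P_tx_n.\tag{3.7}$$

For $n\le t^{1/\gamma_i}$ we invert exactly:

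$$\lambda_n(y)=(n^{p_i}-n^a)\langle y,z_n\rangle/\|z_n\|^2.\tag{3.8}$$

Then $\lambda_n(Ax)=b_n(x)$ and $\|\lambda_n\|\le n^{p_i}$.

The range $t^{1/\gamma_i}<n\le t$ occurs only if $\nu>\mu_i$. There we read off $b_n(x)$ at a high frequency. Let $k\ge0$ be the least integer with $2^{k(\nu-\mu_i)}\ge(t/n)^\nu$, and put

$$m=2^kn,\qquad\lambda_n(y)=-n^a2^{k(\mu_i+a)}\langle y,u_m\rangle.$$

By (3.6),

$$|b_n(x)-\lambda_n(Ax)|=2^{k\mu_i}|\langle x,u_m\rangle|\le t^{-\nu}m^\nu|\langle x,u_m\rangle|.\tag{3.9}$$

By the minimality of $k$,

$$\|\lambda_n\|\le2^{\mu_i+a}n^a(t/n)^{\kappa_i},\qquad\kappa_i=\frac{\nu(\mu_i+a)}{\nu-\mu_i}.$$

In both ranges we thus have $\|\lambda_n\|\|x_n\|\le K_ig_i(n)$, where

$$g_i(s)=\begin{cases}s^{p_i},&1\le s\le t^{1/\gamma_i},\\ s^a(t/s)^{\kappa_i},&t^{1/\gamma_i}<s\le t.\end{cases}$$

When the second range is present, $\gamma_i=1+(p_i-a)/\kappa_i$, so $g_i$ is continuous. It is a power function on each range. Inspection of the endpoints gives

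$$g_i(s)\le\max\{t^{p_i/\gamma_i},t^a\}\le t^{D_{det}(\nu)},\qquad s^{\beta_i/2}g_i(s)\le\max\{t^{q_i/\gamma_i},t^{a+1/2}\}\le t^{D_{stat}(\nu)}.$$

Put $\tau=\log_2t$. Only sets $\mathcal N_i$ with $l_i\le\tau$ contribute, and for these $i\le\tau$ and $K_i\le\tau$. Also $\sum_{n\in\mathcal N_i,\,n\le t}n^{-\beta_i}\le\tau$, since each dyadic interval contributes at most one. Using (3.7), (3.9) and the orthogonality of the $H_n$, we arrive at

$$\|(I-L_tA)\Lambda^{-\nu}\|\le(1+\tau)t^{-\nu},\qquad\|L_t\|\le(1+\tau)t^{D_{det}(\nu)},\qquad\|L_t\|_{HS}\le(1+\tau^2)t^{D_{stat}(\nu)}.$$

The choice $t=\delta^{-1/(\nu+D_\bullet(\nu))}$ completes the proof. $\square$

The two propositions match, and we obtain the main result.

**Theorem 2.** *Let $a\ge0$. Two functions $d_{det},d_{stat}\colon(0,\infty)\to[0,\infty)$ are the degrees of some injective operator satisfying (1.3) if and only if they obey (3.3) and (3.4). In that case the operator can be chosen so that*

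$$e^\bullet(F_\mu,\delta)=\delta^{\mu/(\mu+d_\bullet(\mu))+o(1)}\qquad\text{as }\delta\to0$$

*for every $\mu>0$ and both noise models, and so that its singular numbers have order $j^{-a}$ if $a>0$.*

*Proof.* Necessity is Proposition 1. For sufficiency, let $(\mu_i)$ be dense in $(0,\infty)$, and put $p_i=d_{det}(\mu_i)$ and $q_i=d_{stat}(\mu_i)$. By (3.3), these triples are admissible in Proposition 2. By (3.3) and (3.4) we have $D_\bullet\le d_\bullet$.

Given $\nu$, let $\mu_i\uparrow\nu$ along a subsequence. Then $p_i$ stays bounded, so $\gamma_i\to1$, while $d_\bullet(\mu_i)\ge d_\bullet(\nu)$. Hence $D_\bullet(\nu)=d_\bullet(\nu)$. $\square$

**Remark 1.** The classical deterministic exponent is rigid. Under the assumptions of Proposition 1, suppose that $d_{det}(\nu)=a$ for one $\nu$. For $\mu<\nu$, (3.4) gives

$$d_{det}(\mu)-a\le\frac{a}{\mu+a}\Big(1-\frac\mu\nu\Big)\big(d_{det}(\mu)-a\big).$$

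Hence $d_{det}\equiv a$, and then $d_{stat}\equiv a+1/2$. Example 2 shows that the classical white-noise exponent is not rigid in this sense.

## 4. Examples

**Example 1.** A degree may exist although the quantity defined as in [8] is infinite. Let $a>0$, and choose $g\in X$ with $g\perp u_1$ and $\|g\|_a=\infty$. Put $Ux=x+\langle x,g\rangle u_1$ and $A=\Lambda^{-a}U$.

The isomorphism $U$ preserves every $X_n$. Hence $(AP_n)^\dagger=U^{-1}\Lambda^aP_n$, and $(AP_n)^\dagger A=U^{-1}P_nU$ is uniformly bounded. By Theorem 1, the degrees exist and have orders $n^a$ and $n^{a+1/2}$.

However, $LA=P_n$ forces $\langle Lu_j,u_1\rangle=-j^a\langle g,u_j\rangle$ for $j\ge2$. This sequence is not square summable, so $\bar\alpha_n^\bullet=\infty$ for all $n$.

**Example 2.** In Proposition 2 take $a=1$ and the single triple $(\frac14,p,p+\frac12)$ with $p>1$. The singular numbers have order $1/j$, and

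$$d_{stat}(\mu)=\tfrac32\quad\text{for }\mu\ge\tfrac32,\qquad d_{stat}(\mu)=p+\tfrac12\quad\text{for }\mu\le\tfrac14.$$

For smooth solutions the white-noise exponent is that of numerical differentiation. For rough solutions the degree is as large as we please.

**Example 3.** A degree for one noise model does not imply a degree for the other. Let $a>0$, $p>a+1/2$ and $\gamma(\nu)=\gamma(1,p;\nu)$. Consider the two operators from Proposition 2 with the following data.

| | first triple | second triple | $d_{det}(\nu)$ | $d_{stat}(\nu)$ |
|---|---|---|---|---|
| (a) | $(1,p,p+\frac12)$ | $(\infty,p,p)$ | $p$ | $\max\{p,(p+\frac12)/\gamma(\nu)\}$ |
| (b) | $(1,p,p)$ | $(\infty,p-\frac12,p)$ | $\max\{p-\frac12,p/\gamma(\nu)\}$ | $p$ |

The non-constant entries show that (a) has no degree for white noise, and that (b) has none for bounded noise.

Now use (3.8) for all $n\le t$, so that $L_tA=P_t$. This gives $\bar\alpha_n^{det}\le Cn^p$ in case (a), and $\bar\alpha_n^{stat}\le Cn^p$ in case (b). For $j\in\mathcal N_2$ with $j\le n$ we have $(AP_n)^\dagger u_j=j^{p_2}u_j$. Therefore $\sigma_n^{det}\ge cn^p$ in case (a), and $\sigma_n^{stat}\ge cn^p$ in case (b).

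By Theorem 1, $n^p$ is a degree for bounded noise in case (a) and for white noise in case (b).

**Weighted smoothing operators.** Dependence on smoothness also arises from a plain multiplication. Let $X=Y=L^2(0,1)$, with the trigonometric basis ordered by frequency. Then $\|\cdot\|_s$ is equivalent to the periodic Sobolev norm. Consider

$$Ax=w\cdot\Lambda^{-a}x,\qquad a\ge0,\quad w\text{ measurable},\quad0<w\le1.$$

Related problems, for weights with zeros of prescribed order, are studied in [15].

For $n=2^k$, let $I$ run through the dyadic intervals of length $1/n$, and put

$$w_I^2=n\int_Iw^2,\qquad\alpha_n^{det}=n^a\max_Iw_I^{-1},\qquad\alpha_n^{stat}=n^a\Big(\sum_Iw_I^{-2}\Big)^{1/2}.$$

**Theorem 3.** (i) *Let $\mu>0$ and $\mu+a>1/2$. For every weight $w$, the sequence $\alpha^\bullet$ satisfies (3.1) for all $\delta>0$, with constants depending only on $a$ and $\mu$. Hence $d_{det}$ and $d_{stat}$ are constant, possibly infinite, in this range of $\mu$.*

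(ii) *Let $a<1/2$. There is a weight such that $d_\bullet(\mu)>d_\bullet(\nu)$ for both noise models whenever $0<\mu<1/2-a<\nu$.*

*Proof.* Write $s=\mu+a$. We shall use that a function $f$ supported in an interval of length $1/n$ satisfies

$$\|f\|_a\ge cn^a\|f\|.\tag{4.1}$$

Indeed, each of its coefficients is at most $\sqrt{2/n}\,\|f\|$ in modulus. So those with index at most $n/4$ carry at most half of $\|f\|^2$.

(i) Define

$$R_ny=\sum_I\frac{\langle y,w1_I\rangle}{\|w1_I\|^2}\,1_I.$$

The nonzero singular numbers of $R_n$ are the $w_I^{-1}$, so $n^a|R_n|_\bullet=\alpha_n^\bullet$. For $f=\Lambda^{-a}x$, the value of $R_nAx$ on $I$ is a weighted mean of $f$ over $I$.

Let $r=\min\{s,1\}>1/2$. By the Sobolev embedding and scaling, the squared oscillation of $f$ on $I$ is at most $Cn^{1-2r}$ times its squared $H^r(I)$ seminorm. Summation over $I$ gives

$$\|f-R_nAx\|\le Cn^{-r}\|f\|_r\le\tfrac12\|f\|+C'n^{-s}\|f\|_s.$$

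Since $\|x\|\le n^a\|f\|+n^{-\mu}\|x\|_\mu$, it follows that

$$\|x\|\le2n^a\|R_nAx\|+Cn^{-\mu}\|x\|_\mu.$$

Applied to the columns of an admissible $S$, this yields $\omega^\bullet\le2\delta\alpha_n^\bullet+Cn^{-\mu}$. Lemma 1 gives the upper bound in (3.1).

For the lower bound, let $f_I$ be a fixed smooth bump, rescaled to $I$ and normalized in $L^2$. Then $\|f_I\|_s\le Cn^s$ and $\|wf_I\|\le Cw_I$. By (4.1), the unit vectors $x_I=\Lambda^af_I/\|f_I\|_a$ satisfy

$$\|x_I\|_\mu\le Cn^\mu,\qquad\|Ax_I\|\le Cn^{-a}w_I.$$

Their images have disjoint supports, so (2.1) applies.

(ii) We use many small windows which a rough function can avoid cheaply. The mechanism is known from the "crushed ice" problem [16].

For $h=2^{-k}$, $k\ge1$, divide $[h,2h)$ into cells of length $h^2$. Call the initial part of length $h^3$ of each cell a *window*. Put $w=1$ on the windows and $w=h$ on the rest of $[h,2h)$.

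The interval $I=[0,1/n)$ has $w_I^2\ge1/(4n)$. Every other dyadic interval of length $1/n$ is one of $hn$ such intervals in some $[h,2h)$ with $h\ge1/n$. If $h\le n^{-1/2}$, then $I$ is a union of cells and $w_I^2\ge h$. Otherwise $w_I^2\ge h^2>1/n$. Therefore

$$\max_Iw_I^{-2}\le4n,\qquad\sum_Iw_I^{-2}\le4n+n\log_2(2n)+2n^{3/2}.$$

By part (i), for $\nu>1/2-a$,

$$d_{det}(\nu)\le a+\tfrac12,\qquad d_{stat}(\nu)\le a+\tfrac34.\tag{4.2}$$

Now let $s<1/2$, and put $\lambda=\max\{1,3-1/(2s)\}\in[1,2)$. Given $h$, let $n$ be the largest power of two not exceeding $h^{-\lambda}$. Each of the $hn$ dyadic intervals $I\subset[h,2h)$ of length $1/n$ is a union of cells. Let $f_I$ equal $\sqrt n$ on $I$ outside the windows, and zero elsewhere. Then $\|f_I\|^2\ge1/2$ and $\|wf_I\|\le h$.

A union $W$ of $N$ disjoint intervals of length $b$ satisfies

$$\|1_W(\cdot+v)-1_W\|^2\le2N\min\{|v|,b\}.$$

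Integration against $|v|^{-1-2s}\,dv$ gives $\|1_W\|_s^2\le CNb^{1-2s}$, because $0<s<1/2$. Apply this to $I$ and to its $1/(nh^2)$ windows. By the choice of $\lambda$,

$$\|f_I\|_s^2\le C(n^{2s}+h^{1-6s})\le C'n^{2s}.$$

By (4.1), the unit vectors $x_I=\Lambda^af_I/\|f_I\|_a$ satisfy $\|x_I\|_\mu\le Cn^\mu$ and $\|Ax_I\|\le Cn^{-a}h$. Their images are orthogonal, and (2.1) gives

$$e^{det}(F_\mu,\delta)\ge c\min\{n^{-\mu},\ \delta n^a/h\},\qquad e^{stat}(F_\mu,\delta)\ge c\min\{n^{-\mu},\ \delta n^a\sqrt{n/h}\}.$$

Since $h\asymp n^{-1/\lambda}$, we conclude that

$$d_{det}(\mu)\ge a+\frac1\lambda,\qquad d_{stat}(\mu)\ge a+\frac12+\frac1{2\lambda}.$$

As $\lambda<2$, both bounds exceed those in (4.2). $\square$

## 5. Conclusion

For a compact injective operator, the separation of smoothness and ill-posedness found in [8] extends to a prescribed scale exactly under condition (2.2). The white-noise degree is then still a sum of reciprocal eigenvalues, now those of the finite sections of $A^*A$.

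In general the degree is a function of the smoothness. Under (1.3), and for power-type rates, (3.3) and (3.4) describe all possibilities for the two noise models together. This description concerns exponents and leaves factors $\delta^{o(1)}$ undetermined. For weighted smoothing operators on the circle, the degree is constant above the Sobolev embedding threshold, and it can be strictly larger at every smoothness below that threshold.
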